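# Pairwise Signals in Risk Preference Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In risk preference persuasion, a signal changes the preference that a receiver adopts once the state is revealed. We ask for which initial preferences the sender never needs a signal that pools more than two states. We answer this for law-invariant convex risk measures with the Lebesgue property. In our setting, the conditional loss densities are bounded above and away from zero on a common compact interval, and preferences are revised through the optimal dual variable. The sender's loss may be any continuous function of the state and the revised preference. The answer is a family of classes indexed by one parameter $\theta\in\mathbb R\cup\{\infty\}$. Shortfall risk measures correspond to $\theta=0$ and optimized certainty equivalents to $\theta=\infty$. Every other index contributes risk measures of neither kind, and different classes share only entropic risk measures, including the mean. For every receiver outside these classes, pairwise signals are strictly suboptimal in some problem with three states. No differentiability is assumed.

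## 1 Introduction

Liu [13] introduced a persuasion model in which information acts on a risk preference. The receiver starts with the average value-at-risk $\mathrm{AV@R}_\alpha$, hears a signal, and then learns the state. To stay consistent with her earlier evaluation, she moves to a new confidence level, which depends on the belief that the signal induced.

For continuous losses, this dependence runs through one number, the $\alpha$-quantile of the loss under that belief. Beliefs with a given quantile form a hyperplane. Any signal can therefore be split, without changing any revised preference, into signals that each leave at most two states possible. Information design then becomes a matching problem between states. Which other initial preferences allow this reduction?

Our contributions are as follows.

- **Classification.** Consider a law-invariant convex risk measure $\rho$ with the Lebesgue property, and the losses, revisions and sender objectives of Section 2. Pairwise signals always suffice exactly when $\rho$ is an optimized certainty equivalent or
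$$\rho(Y)=x+\theta\log\mathbb E\,\ell'(Y-x),\qquad\text{where}\quad \mathbb E\,\ell(Y-x)=\theta\,\mathbb E\,\ell'(Y-x).$$
Here $\theta$ is real, $\ell$ is convex and nondecreasing, and $\ell-\theta\ell'$ satisfies a single-crossing condition (Theorem 1).

- **Geometric analysis.** The main work is necessity. We show that sufficiency of pairwise signals forces uniqueness of the optimal dual variable, and then forces the sets of laws that share a revision to have flat boundaries. An integrability condition identifies the possible hyperplanes.

- **Examples and application.** The index $\theta$ is unique unless $\rho$ is entropic (Theorem 2). Averages of two entropic risk measures realize every positive index, and a logarithmic deformation of AV@R realizes every negative one. For the latter receivers, a many-state version of Liu's reinsurance problem is a linear program with a pairwise solution.

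### 1.1 Literature review

Following Kamenica and Gentzkow [10], Liu [13] bounds the number of signals by the number of states. We study the number of states in each signal.

The closest result is Theorem 2 of Kolotilin, Corrao and Wolitzky [11], which extends work of Rayo and Segal [18]. It shows that pairwise signals are without loss when the receiver's response is a scalar determined by a first-order condition. Our sufficiency proof uses their splitting argument, and Theorem 1 supplies a converse for preference revision. Anunrojwong, Iyer and Lingenbrink [1] obtain two-state signals for risk-conscious receivers with two actions under a convexity condition. Chen [5] gives a linear program for receivers with a fixed AV@R preference.

Two of our classes have known characterizations by other properties. Convex level sets and elicitability single out shortfall risk measures and, under coherence, expectiles [2, 7, 21, 22]. Embrechts, Mao, Wang and Wang [8] characterize mean–AV@R mixtures as coherent Bayes risks. They also identify the entropic measures as those that are both elicitable and Bayes. Blier-Wong, Lauzier and Van Oosten [4] recently axiomatized the optimized certainty equivalents of Ben-Tal and Teboulle [3].

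Our property holds for both classes, and for a continuum of others. Some members of these other classes are familiar, such as mixtures of two entropic measures [15], and related logarithmic formulas appear in [20]. We are not aware of an earlier description or characterization of the whole family.

Three ideas in the proof have precedents. The primitive of the dual variable acts as a local utility in the sense of Machina [14]. Elicitation theory derives hyperplanes from convex level sets of real-valued statistics [12, 19]; here neither convexity nor a real parametrization is available in advance. Normalizing a single-crossing family into a monotone one is in the spirit of [17] and [11, Appendix A].

### 1.2 Paper organization

Section 2 sets up the model. Section 3 states the classification, and Section 4 gives the steps of its necessity part. Section 5 contains examples and the application, and Section 6 concludes. Proofs are in the appendices.

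## 2 Framework

### 2.1 Uncertainty, states, and signals

Write $\langle h,f\rangle=\int hf\,dy$. For a compact interval $I$ of positive length, let
$$\mathcal D_I=\{f\in L^\infty(I):\langle 1,f\rangle=1,\ \operatorname{ess\,inf}f>0\},\qquad V=\{\phi\in L^\infty(I):\langle 1,\phi\rangle=0\}.$$
In the $L^\infty$ norm, $\mathcal D_I$ is an open convex subset of a translate of $V$. A loss is *regular* if its density lies in some $\mathcal D_I$. The distribution and quantile functions of $f$ are denoted by $F$ and $q$, with matching subscripts.

An *environment* consists of a finite state space $T$, a prior $\mu_0\in\Delta(T)$, an interval $I$, and conditional densities $f_t\in\mathcal D_I$ of a loss $Y$. Under a belief $\mu$, the loss has density $f_\mu=\sum_t\mu(t)f_t$. A signal rule is identified with a finitely supported distribution $\eta$ of beliefs with mean $\mu_0$. It is *pairwise* if each of these beliefs charges at most two states.

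### 2.2 Risk preference and its revision

**Definition 1.** A *risk measure* is a map $\rho:L^\infty\to\mathbb R$, on an atomless probability space, that is monotone, convex and law invariant, and satisfies $\rho(Y+c)=\rho(Y)+c$. We also require the Lebesgue property: $\rho(Y_n)\to\rho(Y)$ whenever $Y_n\to Y$ boundedly and almost surely. It is *coherent* if it is also positively homogeneous.

We write $\rho(f)$ for the risk of a loss with density $f$. By the Lebesgue property, $\rho$ is determined by its values on regular losses. We call $\rho$ *entropic* if, up to an additive constant, it equals $\mathrm{Ent}_k(Y)=k^{-1}\log\mathbb Ee^{kY}$ for some $k\ge0$, where $\mathrm{Ent}_0=\mathbb E$.

An *optimal dual variable* at $Y$ is a probability density $Z$ such that
$$\rho(X)-\rho(Y)\ge\mathbb E[Z(X-Y)]\quad\text{for all }X.$$
The Lebesgue property guarantees that one exists [9, Chapter 4]. Taking $X$ with the law of $Y$ shows that $(Y,Z)$ attains the upper Hardy–Littlewood bound, and so is comonotone. If $Y$ has a density $f$, it follows that
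$$Z=g(Y)/\langle g,f\rangle$$
for a nondecreasing $g\ge0$ with $0<\langle g,f\rangle<\infty$.

We call such a $g$ a *weight* of $f$, and *normalized* if $\langle g,f\rangle=1$. By the Hardy–Littlewood inequality, being a weight is equivalent to
$$\rho(X)-\rho(f)\ge\frac1{\langle g,f\rangle}\int_0^1(q_X-q)\,g(q)\,du\quad\text{for all }X.\tag{1}$$

At belief $\mu$, the receiver takes a weight $g$ of $f_\mu$. Her *revised preference* in state $t$ is the spectral risk measure generated by the conditional dual variable:
$$\rho_t(X|t)=\int_0^1\sigma_t^g(u)\,\mathrm{V@R}_u(X|t)\,du,\qquad \sigma_t^g=\frac{g\circ q_t}{\langle g,f_t\rangle}.\tag{2}$$
Put $Z_t=\langle g,f_t\rangle/\langle g,f_\mu\rangle$. For $\mathrm{AV@R}_\alpha$, the weight is the indicator of the upper tail, and (2) is $\mathrm{AV@R}_{1-(1-\alpha)Z_t}$. This is the revision of Pflug and Pichler [16] used in [13]. The next lemma justifies (2) for general $\rho$.

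**Lemma 1.** *Let $\mu$ have full support. The revision (2) is time consistent, in the sense that*
$$\mathbb E_\mu\big[Z_t\,(\rho_t(X|t)-\rho_t(Y|t))\big]\le\rho(X)-\rho(Y)\quad\text{for all }X.\tag{3}$$
*If $\rho$ is coherent, then $\rho(Y)=\mathbb E_\mu[Z_t\,\rho_t(Y|t)]$.*

*Conversely, suppose that numbers $z_t\ge0$ and risk measures $\tilde\rho_t$ satisfy (3). If $W_t$ is an optimal dual variable of $\tilde\rho_t$ at $Y$ given $t$, then $z_tW_t$ defines an optimal dual variable of $\rho$ at $Y$.*

Thus every revision that satisfies (3) shares its conditional dual variables with a revision of the form (2). We need two general properties of weights.

**Lemma 2.** *Let $J$ be a compact interval.*

*(a) There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that $\mathbb E[Z\mathbf 1_B]\le\omega(\mathbb P(B))$ for all events $B$ and all optimal dual variables $Z$ of $J$-valued losses.*

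*Now let $f_n\to f$ in $L^1$ be densities carried by $J$, and let $g_n$ be a weight of $f_n$.*

*(b) Suppose that, on an open interval carrying $f$, the $g_n$ converge to a finite nondecreasing $g$ at its continuity points, and that $\langle g,f\rangle>0$. Then $g$ is a weight of $f$, and $g_n\circ q_n\to g\circ q$ in $L^1(0,1)$.*

*(c) If $f_n\in\mathcal D_J$, $f\in\mathcal D_I$ with $I\subset J$, and the $g_n$ are normalized, then a subsequence converges as in (b).*

For a fixed interval $I$, the *cell* of $g$ is
$$L_g=\{f\in\mathcal D_I:g\text{ is a weight of }f\}.$$
It is relatively closed by Lemma 2(b). Throughout, $\Gamma$ denotes a primitive of $g$, with matching subscripts.

**Lemma 3.** *(a) Let $f\in L_g$, $f\ge m>0$, $\tilde f\in\mathcal D_I$ and $\delta=\sup|F-\tilde F|$. Then*
$$\rho(\tilde f)-\rho(f)\ge\frac{\langle\Gamma,\tilde f-f\rangle}{\langle g,f\rangle}-\frac{2\delta\,\omega(\delta)}m.\tag{4}$$

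*(b) Let $H\subset L_g$ be nonempty and relatively open in a translate of a subspace $W\subset V$. At $f\in H$, the derivative of $\rho$ in a direction $\phi\in W$ is $\langle\Gamma,\phi\rangle/\langle g,f\rangle$. Moreover, $a\Gamma+bg$ annihilates $W$ for some $(a,b)\ne(0,0)$.*

### 2.3 Risk preference persuasion

The sender has a loss $v(t,\sigma)$ that is continuous in the revised spectrum $\sigma\in L^1(0,1)$. The objective of preference persuasion per se in [13] is the case $v(t,\sigma)=\int_0^1\sigma q_t\,du$. Ties are broken in the sender's favor, so he solves
$$\inf_\eta\ \mathbb E_\eta\,\hat v(\mu),\qquad \hat v(\mu)=\min_{g\text{ a weight of }f_\mu}\ \sum_t\mu(t)\,v(t,\sigma_t^g).\tag{5}$$

**Definition 2.** *Pairwise signals suffice* for $\rho$ if, for every environment and every such $v$, restricting (5) to pairwise rules leaves its value unchanged.

## 3 When do pairwise signals suffice?

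Let $\ell:\mathbb R\to\mathbb R$ be convex and nondecreasing, with right derivative $\ell'$. For $\theta\in\mathbb R\cup\{\infty\}$, put
$$\varphi=\ell-\theta\ell'\quad(\theta\in\mathbb R),\qquad\qquad\varphi=\ell'-1\quad(\theta=\infty).$$
The pair $(\ell,\theta)$ is *admissible* if $\varphi$ takes both signs and $e^{-cy}\varphi(y)$ is monotone for some real $c$. The second condition is automatic when $\theta\le0$ or $\theta=\infty$. A *threshold* of a regular loss $Y$ is a solution $x$ of
$$\mathbb E\,\varphi(Y-x)=0.\tag{6}$$

**Definition 3.** A risk measure $\rho$ belongs to $\mathcal C_\theta$ if there is an admissible pair $(\ell,\theta)$ such that, for every regular $Y$ and every threshold $x$ of $Y$,
$$\rho(Y)=\begin{cases}x+\theta\log\mathbb E\,\ell'(Y-x),&\theta\in\mathbb R,\\[2pt] x+\mathbb E\,\ell(Y-x),&\theta=\infty.\end{cases}\tag{7}$$

For $\theta=0$, this is the shortfall risk measure $\inf\{x:\mathbb E\ell(Y-x)\le0\}$. For $\theta=\infty$, it is the optimized certainty equivalent $\min_x\{x+\mathbb E\ell(Y-x)\}$.

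Call a function *exponential* on an interval if it equals $Ke^{ky}$ almost everywhere there. Constants are included.

**Lemma 4.** *Let $(\ell,\theta)$ be admissible, and let $Y$ have density $f\in\mathcal D_I$.*

*(a) Thresholds exist, lie in a compact set that does not depend on $f\in\mathcal D_I$, and satisfy $\mathbb E\ell'(Y-x)>0$. If there are several, the corresponding functions $\ell'(\cdot-x)$ are proportional and exponential on $I$.*

*(b) If $\rho$ satisfies (7) and $x$ is a threshold, then the weights of $f$ are the positive multiples of $\ell'(\cdot-x)$.*

**Theorem 1.** *For a risk measure $\rho$ as in Definition 1, in the model of Section 2, the following are equivalent.*

*(i) Pairwise signals suffice for $\rho$.*

*(ii) Pairwise signals suffice in all environments with three states.*

*(iii) $\rho\in\mathcal C_\theta$ for some $\theta\in\mathbb R\cup\{\infty\}$.*

*If these hold, every joint distribution of the state and the revised preference that some signal rule induces is also induced by a pairwise rule. If they fail, there is a three-state problem in which revealing nothing costs the sender zero, while the cost of pairwise rules is bounded below by a positive constant.*

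The sender's loss in the last assertion is constructed from $\rho$. We make no claim that pairwise signals fail for any particular objective fixed in advance.

## 4 Why are there no other receivers?

Say that $L\subset\mathcal D_I$ has the *triangle property* if
$$f\in\operatorname{conv}(L\cap\partial\Delta)$$
whenever $\Delta\subset\mathcal D_I$ is a nondegenerate triangle and $f\in L$ lies in its relative interior. Here $\partial\Delta$ is the union of the three sides.

**Lemma 5.** *(a) If some cell lacks the triangle property, then there is a three-state problem as in the last assertion of Theorem 1.*

*(b) If a cell $L$ has the triangle property, then every connected component of $\mathcal D_I\setminus L$ is convex.*

For the rest of this section, **assume that all cells, on all intervals, have the triangle property**. The first consequence is uniqueness of the optimal dual variable.

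**Lemma 6.** *Each $f\in\mathcal D_I$ has exactly one normalized weight, up to null sets.*

The cells therefore partition $\mathcal D_I$. The next lemma uses nothing else about risk measures. It holds for any partition of an open convex set in a normed space into relatively closed sets with the triangle property.

**Lemma 7.** *Let $L$ be a cell, $U$ a component of $\mathcal D_I\setminus L$, and $p\in\mathcal D_I\cap\partial U$. There is a continuous affine functional $\Lambda$ such that $\Lambda(p)=0$, $\Lambda>0$ on $U$, and $\mathcal D_I\cap\{\Lambda=0\}\subset L$.*

A weight $g$ is non-exponential exactly when $1,g,\Gamma$ are linearly independent. In that case, Lemma 3(b) shows that $L_g$ has empty interior, and that every hyperplane section of $\mathcal D_I$ contained in $L_g$ has the form
$$\{f\in\mathcal D_I:\langle a\Gamma+bg+c,f\rangle=0\}.\tag{8}$$
The index will be $\theta=-b/a$. It remains to show that the translates of one such equation govern all regular losses.

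**Lemma 8.** *If the weight of every regular loss is exponential, then $\rho$ is entropic.*

**Lemma 9.** *If some regular loss has a non-exponential weight, then $\rho\in\mathcal C_\theta$ for some $\theta$.*

## 5 Examples and application

### 5.1 The classes $\mathcal C_\theta$

**Theorem 2.** *(a) Every admissible pair for which some $e^{-cy}\varphi(y)$ is nondecreasing defines a member of $\mathcal C_\theta$. For $\theta\notin\{0,\infty\}$, this member is*
$$\rho(Y)=\theta\log\max_x\big\{\theta^{-1}e^{x/\theta}\,\mathbb E\,\ell(Y-x)\big\}.\tag{9}$$

*(b) If $\theta_1\ne\theta_2$, every member of $\mathcal C_{\theta_1}\cap\mathcal C_{\theta_2}$ is entropic.*

When $e^{-cy}\varphi$ is nonincreasing, we do not assert that (7) is automatically convex; convexity is part of Definition 3. The first example shows that this case occurs.

**Example 1 (positive index).** Let $0<k_1<k_2$ and $0<\lambda<1$, and put
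$$\ell(y)=\frac\lambda{k_1}e^{k_1y}+\frac{1-\lambda}{k_2}e^{k_2y},\qquad\theta=\frac\lambda{k_1}+\frac{1-\lambda}{k_2}.$$
Then $\varphi$ is a positive multiple of $e^{k_1y}-e^{k_2y}$, so the pair is admissible. At the threshold, $\mathbb Ee^{k_1(Y-x)}$ and $\mathbb Ee^{k_2(Y-x)}$ both equal $\mathbb E\ell'(Y-x)$. Hence (7) gives
$$\rho=\lambda\,\mathrm{Ent}_{k_1}+(1-\lambda)\,\mathrm{Ent}_{k_2}.$$
The index is the average of the two risk tolerances.

**Example 2 (negative index).** Let $0<\alpha<1$ and $\beta>0$. Take $\ell(y)=y_+/(1-\alpha)-\beta$ and $\theta=-\beta$. Formula (9) becomes
$$\rho^{\alpha,\beta}(Y)=\min_x\Big\{x-\beta\log\Big(1-\frac{\mathbb E(Y-x)_+}{\beta(1-\alpha)}\Big)\Big\},$$
where $x$ ranges over the points at which the logarithm is defined. As $\beta\to\infty$, this decreases to $\rho^{\alpha,\infty}:=\mathrm{AV@R}_\alpha$. The threshold solves
$$\mathbb P(Y>x)+\beta^{-1}\mathbb E(Y-x)_+=1-\alpha,\tag{10}$$
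and the revised preference in state $t$ is $\mathrm{AV@R}_{F_t(x)}$.

In both examples the weights are non-exponential. By Theorem 2(b), these risk measures lie in neither $\mathcal C_0$ nor $\mathcal C_\infty$. Positive homogeneity removes all such examples.

**Corollary 1.** *Let the risk measure $\rho$ be coherent. Pairwise signals suffice for $\rho$ if and only if $\rho$ is a mixture $a\,\mathbb E+(1-a)\mathrm{AV@R}_\alpha$ with $a\in[0,1]$ and $\alpha\in(0,1)$, or an expectile, that is, the shortfall risk measure of $\ell(y)=by_+-y_-$ with $b\ge1$.*

For instance, pairwise signals do not suffice for the average of two AV@R measures at distinct levels in $(0,1)$.

### 5.2 Reinsurance with many states

Liu [13] treats reinsurance with two states and exponential losses. Consider instead any environment of Section 2. Let the insurer have preference $\rho^{\alpha,\beta}$ with $\beta\in(0,\infty]$, and let her revise it on the gross loss $Y$. Premiums follow the expected-value principle with loading $\kappa>0$. Put
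$$d_t=\mathrm{V@R}_{\kappa/(1+\kappa)}(Y|t).$$
By Chi and Tan [6], an AV@R insurer in state $t$ optimally buys $(Y-d_t)_+$ if her level exceeds $\kappa/(1+\kappa)$, and nothing if it is lower. At equality she is indifferent, and we let her buy. A sale earns the reinsurer $r_t=\kappa\,\mathbb E[(Y-d_t)_+|t]$ in expectation. Define
$$\Phi_t(x)=\mathbb P(Y>x|t)+\beta^{-1}\mathbb E[(Y-x)_+|t]-(1-\alpha).$$

**Corollary 2.** *The reinsurer's maximal expected profit is*
$$\max_{\pi\ge0}\ \sum_{s,t:\,d_t\le d_s}\pi_{st}\,r_t\quad\text{s.t.}\quad\sum_s\pi_{st}\le\mu_0(t)\ \ (t\in T),\qquad\sum_t\pi_{st}\Phi_t(d_s)\ge0\ \ (s\in T).$$
*It is attained by a pairwise signal rule.*

## 6 Conclusion

In the model studied here, preference persuasion always reduces to matching pairs of states exactly for the receivers in the classes $\mathcal C_\theta$. This places shortfall risk measures and optimized certainty equivalents in one family, whose classes overlap only in entropic measures. Losses with atoms, risk measures without the Lebesgue property, and signals that pool at most $k\ge3$ states are not treated.

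## Appendix A. Proofs from Section 2

**Proof of Lemma 1.** Let $X'$ have the same conditional laws as $X$ and be comonotone with $Y$ in each state. Then $\rho(X')=\rho(X)$, and the left side of (3) equals $\mathbb E[Z(X'-Y)]$. This proves (3). In the coherent case, take $X=0$ and $X=2Y$.

For the converse, insert $\tilde\rho_t(X|t)-\tilde\rho_t(Y|t)\ge\mathbb E[W_t(X-Y)|t]$ into (3). The choices $X=Y\pm1$ show that $z_tW_t$ has mean one. ∎

**Proof of Lemma 2.** (a) If $|Y|\le M$, then for every $k>0$,
$$k\,\mathbb E[Z\mathbf 1_B]\le\rho(Y+k\mathbf 1_B)-\rho(Y)\le2M+\rho(k\mathbf 1_B)-\rho(0).$$
Divide by $k$, let $\mathbb P(B)\to0$, and then let $k\to\infty$.

(b) We have $q_n\to q$ boundedly and almost everywhere. Since $g$ has only countably many jumps, $g_n\circ q_n\to g\circ q$ almost everywhere. Put $A_n=\langle g_n,f_n\rangle$. Fatou's lemma gives $\liminf A_n>0$. The functions $g_n\circ q_n/A_n$ have integral one and are uniformly integrable by (a). By Vitali's theorem, every limit point of $A_n$ in $(0,\infty]$ is finite and equals $\langle g,f\rangle$, and the convergence holds in $L^1$. Now pass to the limit in (1).

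(c) The bound $g_n(y)\le1/(1-F_n(y))$ allows us to apply Helly's selection theorem on the interior of $I$. By (a) and Vitali's theorem, the limit satisfies $\langle g,f\rangle=1$. ∎

**Proof of Lemma 3.** (a) Normalize $g$ and put $\sigma=g\circ q$. Fubini's theorem and integration by parts give
$$\int_0^1(\tilde q-q)\sigma\,du=\int_I\int_{\tilde F(y)}^{F(y)}\sigma(u)\,du\,dy,\qquad\langle\Gamma,\tilde f-f\rangle=\int_I\sigma(F(y))\,(F(y)-\tilde F(y))\,dy.$$
After the substitution $w=F(y)$, the absolute difference of these quantities is at most
$$\frac1m\iint_{|u-w|\le\delta}|\sigma(u)-\sigma(w)|\,du\,dw=\frac2m\int_0^\delta\Big(\int_{1-s}^1\sigma-\int_0^s\sigma\Big)ds\le\frac{2\delta\,\omega(\delta)}m.$$
Thus (4) follows from (1).

(b) Applying (4) to $(f,f+s\phi)$ and to $(f+s\phi,f)$ gives the derivative. For $\phi,\psi\in W$, the partial derivatives of $(s,u)\mapsto\rho(f+s\phi+u\psi)$ are therefore smooth near the origin. Equality of the mixed derivatives reads
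$$\langle\Gamma,\phi\rangle\langle g,\psi\rangle=\langle\Gamma,\psi\rangle\langle g,\phi\rangle.$$
Hence the two linear forms are dependent on $W$. ∎

## Appendix B. Proofs from Section 3

**Proof of Lemma 4.** (a) Choose the sign so that $\psi(y)=\pm e^{-cy}\varphi(y)$ is nondecreasing. Then $\psi$ is negative on a left half-line and positive on a right half-line. The function
$$x\mapsto\mathbb E\varphi(Y-x)=\pm e^{-cx}\,\mathbb E[e^{cY}\psi(Y-x)]\tag{11}$$
is continuous, and the last expectation is nonincreasing in $x$. This gives existence and uniform boundedness of thresholds.

The set $\{\ell'=0\}$ is empty or a left half-line, on which $\varphi$ is a nonzero constant. So $\mathbb E\ell'(Y-x)=0$ is impossible at a threshold.

Let $x<x'$ be thresholds. By (11), $\psi(y-x)=\psi(y-x')$ for almost every $y\in I$. Hence $\psi$ is constant on $(\min I-x',\max I-x)$, and the constant is zero. For $\theta=0$, this gives $\ell'=0$ there, which was just excluded. Otherwise $\ell'$ is a multiple of $e^{y/\theta}$ there, with $1/\infty=0$. The last claim follows.

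(b) We first show that for $\phi\in V$,
$$\frac d{ds}\rho(f+s\phi)\Big|_{s=0}=\frac{\langle\ell(\cdot-x),\phi\rangle}{\langle\ell'(\cdot-x),f\rangle}.\tag{12}$$
By (a), the right side is the same for all thresholds $x$. For $\theta=0$, (12) follows from the implicit function theorem. Otherwise define
$$R(x,f)=\theta^{-1}e^{x/\theta}\langle\ell(\cdot-x),f\rangle\quad(\theta\ne\infty),\qquad R(x,f)=x+\langle\ell(\cdot-x),f\rangle\quad(\theta=\infty).$$
The derivative in $x$ is $\theta^{-2}e^{x/\theta}\mathbb E\varphi(Y-x)$ in the first case and $-\mathbb E\varphi(Y-x)$ in the second. By (11), the thresholds are exactly the global maximizers of $R(\cdot,f)$ for every $f$, or exactly its global minimizers for every $f$. By (6) and (7), the optimal value is $e^{\rho(f)/\theta}$ in the first case and $\rho(f)$ in the second.

We use Danskin's theorem in the following form. For continuous functions $A,B$ on a compact set, $s\mapsto\max(A+sB)$ has right derivative $\max\{B(x):x\in\arg\max A\}$ at zero. Since $R$ is affine in $f$, applying this in the directions $\pm\phi$ gives (12).

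Now let $g$ be any weight of $f$. Apply (4) with $\tilde f=f+s\phi$, and let $s\to0$ from both sides. This shows that $\langle\Gamma,\phi\rangle/\langle g,f\rangle$ equals the right side of (12) for all $\phi\in V$. So $g$ is proportional to $\ell'(\cdot-x)$. Since a weight exists, (b) follows. ∎

**Proof of Theorem 1.** Assume (iii). Let $\mu$ be a belief and $x$ a threshold of $f_\mu$. Then $\mu$ lies in the polytope
$$\Big\{\mu'\in\Delta(T):\sum_t\mu'(t)\langle\varphi(\cdot-x),f_t\rangle=0\Big\}.$$
This polytope is defined by nonnegativity and two equations, so its vertices charge at most two states. By Lemma 4(b), all its points induce the same revised preferences. Splitting every posterior into such vertices preserves the joint distribution of the state and the revised preference. This proves (i) and the replication claim. Clearly (i) implies (ii).

If every cell has the triangle property, Lemmas 8 and 9 give (iii). Here we use that $\mathrm{Ent}_k+K\in\mathcal C_0$, with $\ell(y)=e^{k(y+K)}-1$ for $k>0$ and $\ell(y)=y+K$ for $k=0$. So if (iii) fails, some cell lacks the triangle property. Lemma 5(a) then gives the last assertion, and (ii) fails. ∎

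## Appendix C. Proofs from Section 4

**Proof of Lemma 5.** (a) In any environment, consider the pairs $(\mu,h)$ in which $h$ is a normalized weight of $f_\mu$. By Lemma 2(c) and Scheffé's lemma, they form a compact subset of $\Delta(T)\times L^1(I)$. The map $h\mapsto\sigma_t^h$ is continuous on this set. Hence the minimum in (5) is attained, and $\hat v$ is lower semicontinuous.

Let $f\in L_g$ and $\Delta$ violate the triangle property. Take the vertices of $\Delta$ as the conditional densities, and choose $\mu_0$ with $f_{\mu_0}=f$. Put
$$v(t,\sigma)=\|\sigma-\sigma_t^g\|_1.$$
For any one state $t$, the equality $\sigma_t^h=\sigma_t^g$ forces $h$ to be proportional to $g$. So $\hat v(\mu)=0$ exactly when $f_\mu\in L_g$. In particular, revealing nothing costs zero.

Suppose that pairwise rules $\eta_n$ had costs tending to zero. A weak limit point would have mean $\mu_0$ and be carried by the compact set of boundary beliefs with $\hat v=0$. This would give $f\in\operatorname{conv}(L_g\cap\partial\Delta)$, a contradiction.

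(b) The components are open and polygonally connected. By induction on the number of segments, it suffices to show that $[f_1,f_2]$ misses $L$ whenever $[f_0,f_1]$ and $[f_0,f_2]$ do. This is clear for collinear points.

Otherwise put $f_i'=f_0+(1+\epsilon)(f_i-f_0)$, with $\epsilon>0$ so small that $[f_0,f_i']\subset\mathcal D_I\setminus L$. The boundary of the triangle $f_0f_1'f_2'$ meets $L$ only in the side $[f_1',f_2']$. By the triangle property, its relative interior misses $L$. That interior contains the open segment $(f_1,f_2)$. ∎

**Proof of Lemma 6.** For a weight $h$ of $f'$ with primitive $\Gamma_h$, write $S_{h,f'}(\phi)=\langle\Gamma_h,\phi\rangle/\langle h,f'\rangle$. Adding two instances of (4) gives
$$(S_{h'',f''}-S_{h',f'})(f''-f')\ge-o(\|f''-f'\|_\infty).\tag{13}$$
This holds uniformly for $f',f''$ near $f$ and for all their respective weights $h',h''$.

Suppose that $g_0\ne g_1$ are normalized weights of $f$. Then so is $g_\lambda=(1-\lambda)g_0+\lambda g_1$. Let $L_\lambda$ be its cell, and put $C_\lambda=\langle\Gamma_\lambda,\cdot\rangle$ and $D=C_1-C_0$. The form $D$ is nonzero on $V$. Choose $e\in V$ with $D(e)=1$, and fix $\phi\in V$ with $D(\phi)=0$. Below, $\lambda\in\{1/3,2/3\}$.

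*Step 1: the two sides of $L_\lambda$.* If $f+\psi\in L_\lambda$, then (13) with $h'=g_0$ and $h'=g_1$ gives
$$\lambda D(\psi)\ge-o(\|\psi\|_\infty),\qquad-(1-\lambda)D(\psi)\ge-o(\|\psi\|_\infty).$$
Thus $D(\psi)=o(\|\psi\|_\infty)$. For each $K>0$, there is therefore $s_K>0$ such that the wedge
$$\{f+se+u\phi:0<s<s_K,\ |u|\le Ks\}$$
misses $L_\lambda$. These wedges overlap, so they lie in one component $U_\lambda^+$ of $\mathcal D_I\setminus L_\lambda$.

This component contains no point $f+u\phi$. Otherwise, being open, it would contain $f+\psi$ with $\psi=u\phi-se$ for some $s>0$. It also contains $f-\epsilon\psi$ for small $\epsilon>0$, since that point lies in a wedge. By Lemma 5(b) it would contain $f$, which belongs to $L_\lambda$.

Replacing $e$ by $-e$ gives a component $U_\lambda^-$ with the same property.

*Step 2: $f'=f+u\phi$ lies in $L_{1/3}\cap L_{2/3}$ for small $|u|$.* Fix a small $r>0$ with $f\pm re\in U_\lambda^\pm$ for both values of $\lambda$. For small enough $|u|\le r$, we also have $f'\pm re\in U_\lambda^\pm$. By Step 1, both segments $[f',f'\pm re]$ meet $L_\lambda$.

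If $f'\notin L_\lambda$, apply (13) to $f'$ and to a point of $L_\lambda$ on each segment. Provided $r$ was chosen small enough, this gives
$$|S_{h,f'}(e)-C_\lambda(e)|\le1/7\tag{14}$$
for *every* weight $h$ of $f'$. If instead $f'\in L_\lambda$, then (14) holds for $h=g_\lambda$, again for small $r$.

So for each $\lambda$, some weight of $f'$ satisfies (14). But $C_{2/3}(e)-C_{1/3}(e)=1/3>2/7$. Hence (14) cannot hold for every weight for either value of $\lambda$, and $f'$ lies in both cells.

*Step 3: a contradiction.* By Lemma 3(b), for small $|u|$ and both values of $\lambda$,
$$\frac d{du}\rho(f+u\phi)=\frac{C_0(\phi)}{1+u\langle g_\lambda,\phi\rangle}.$$
Thus $C_0(\phi)\,\langle g_1-g_0,\phi\rangle=0$ for all $\phi\in V\cap\ker D$. A vector space is not a union of two proper subspaces. So one of the two factors vanishes on $V\cap\ker D$, and equals $kD$ on $V$ for some $k$.

If it is the first, then $g_0=k(g_1-g_0)$, and integrating against $f$ gives $1=0$. If it is the second, then $g_1-g_0=k(\Gamma_1-\Gamma_0)+\text{const}$, so $g_1-g_0=Ke^{ky}$. Integrating against $f$ gives $K=0$, contrary to $g_0\ne g_1$. ∎

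**Proof of Lemma 7.** The set $U$ is open and convex, and $\mathcal D_I\cap\partial U\subset L$. The Hahn–Banach theorem gives $\Lambda$ with $\Lambda(p)=0$ and $\Lambda>0$ on $U$. It suffices to prove $\mathcal D_I\cap\{\Lambda=0\}\subset\overline U$.

Suppose that $p'\in\mathcal D_I\setminus\overline U$ and $\Lambda(p')=0$. Replace $p$ by the last point of $[p,p']$ in $\overline U$. Let $\Pi$ be the plane through $p$, $p'$ and some $u\in U$. The face $\overline U\cap\Pi\cap\{\Lambda=0\}$ is an interval with endpoint $p$. So $p$ is an extreme point of $\overline U\cap\Pi$.

Take a closed disc $B\subset\Pi\cap\mathcal D_I$ centered at $p$. The compact set $Q=\operatorname{conv}(\overline U\cap\partial B)$ does not contain $p$. Since $(p,u]\subset U$, we can choose $f\in(U\cap B)\setminus Q$.

Let $L'$ be the cell containing $f$. It is disjoint from $L$, so the compact set $N=L'\cap\overline U\cap B$ lies in $U$. Because $N\not\subset Q$, the hull $\operatorname{conv}N$ has an extreme point $z\in N\setminus Q$. In particular, $z\notin\partial B$. Take a small triangle in $U\cap B$ with $z$ in its relative interior. The triangle property of $L'$ gives $z\in\operatorname{conv}(N\setminus\{z\})$, contradicting extremality. ∎

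**Proof of Lemma 8.** Write the weight of $f$ as $e^{k(f)y}$, with $k(f)\ge0$. The exponent is invariant under translation of the loss. By Lemmas 2(c) and 6, $k(f_n)\to k(f)$ whenever $f_n\in\mathcal D_J$ converge in $L^1$ to $f\in\mathcal D_I$, where $I\subset J$.

Suppose that $k(f_1)<k^*<k(f_2)$ with $f_1,f_2\in\mathcal D_I$. Let $L$ be the cell $\{k=k^*\}$, and let $U$ be the component of its complement containing $f_1$. The segment from $f_1$ to $f_2$ leaves $U$ at an interior point $p$. Lemma 7 gives a functional $\Lambda$, which we regard as linear on $L^\infty(I)$, with
$$\Lambda(f_1)>0=\Lambda(p)>\Lambda(f_2),\qquad\mathcal D_I\cap\ker\Lambda\subset L.$$

By $L^1$-continuity of $k$, there is $\epsilon>0$ such that $(1-s)f_i+sf\notin L$ for $i=1,2$, all $f\in\mathcal D_I$ and all $s\in[0,\epsilon]$. So $\Lambda$ keeps its sign along these segments, which bounds it above and below on $\mathcal D_I$. Hence $\Lambda$ is $L^1$-continuous, and $\Lambda=\langle\chi,\cdot\rangle$ for some $\chi\in L^\infty(I)$. The function $\chi$ takes both signs on sets of positive measure.

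By Lebesgue's differentiation theorem and the intermediate value theorem, for every small $\delta>0$ there is a subinterval of length $\delta$ on which $\chi$ has integral zero. Its uniform density $u$ is the limit of $(1-s)u+sp\in L$ as $s\downarrow0$. Therefore $k(u)=k^*$. By translation invariance, the uniform law on $[0,\delta]$ has exponent $k^*$ for all small $\delta$. This cannot hold for two different choices of $k^*$.

So $k$ is constant on each $\mathcal D_I$. Integrating the derivative in Lemma 3(b) gives $\rho=\mathrm{Ent}_k+K$ there. By continuity, $k$ and $K$ do not depend on $I$. ∎

**Proof of Lemma 9.** Let $f_0\in\mathcal D_{I_0}$ have a non-exponential normalized weight $g_0$. Fix $y_0$ in the interior of $I_0$, and let all primitives vanish at $y_0$.

*Step 1: hyperplanes on large intervals.* Fix $J\supset I_0$, and let $p\in\mathcal D_J$ tend to $f_0$ in $L^1$. By Lemmas 2 and 6, its normalized weight $g_p$ tends to $g_0$ at the interior continuity points of $g_0$, and $g_p\circ q_p\to g_0\circ q_0$ in $L^1$. Since
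$$|\Gamma_p(y)|\le|J|\,(g_p(y)+g_p(y_0)),$$
Vitali's theorem also gives $\langle\Gamma_p,p\rangle\to\langle\Gamma_0,f_0\rangle$.

A finite, nonzero, nondecreasing limit of exponentials on an open interval is exponential. So $g_p$ is non-exponential for $p$ close to $f_0$, and its cell has empty interior. Join $p$ to an arbitrarily close point outside that cell. The segment contains a boundary point of the complementary component containing that point, and Lemma 7 applies there.

Apply this with $J=[-n,n]$, and use (8). We obtain densities $p_n\in\mathcal D_{[-n,n]}$ with normalized weights $g_n$, and functions $\varphi_n=a_n\Gamma_n+b_ng_n+c_n$ with $a_n^2+b_n^2+c_n^2=1$, such that:

- $g_n\to g_0$ in measure on $I_0$, and hence at the interior continuity points of $g_0$;
- $\langle\Gamma_n,p_n\rangle\to\langle\Gamma_0,f_0\rangle$ and $\langle\varphi_n,p_n\rangle=0$;
- $g_n$ is a weight of every $f\in\mathcal D_{[-n,n]}$ with $\langle\varphi_n,f\rangle=0$.

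By mixing with $p_n$ and using Lemma 2(b), the last property extends to all bounded densities $f$ on $[-n,n]$ with $\langle\varphi_n,f\rangle=0$ and $\langle g_n,f\rangle>0$.

Pass to a subsequence along which $(a_n,b_n,c_n)\to(a,b,c_0)$. The function $\varphi_0=a\Gamma_0+bg_0+c_0$ is nonzero by linear independence, and $\langle\varphi_0,f_0\rangle=0$. So it takes both signs. Choose bounded densities $f_\pm$, compactly supported in the interior of $I_0$, with $\pm\langle\varphi_0,f_\pm\rangle>0$. Then $\langle\varphi_n,f_\pm\rangle\to\langle\varphi_0,f_\pm\rangle$, and $\langle g_n,f_\pm\rangle$ is bounded.

*Step 2: a weight on the whole line.* Let $y_1>\max I_0$, let $u$ be the uniform density on $[y_1,y_1+1]$, and put $m_n=\langle g_n,u\rangle$. We claim that $m_n$ is bounded.

Suppose that $m_n\to\infty$ along a subsequence. On the support of $u$ we have $0\le\Gamma_n\le(y_1+1-y_0)g_n$, so $\langle\varphi_n,u\rangle/m_n$ is bounded. For large $n$, we can therefore choose bounded coefficients $s_n^\pm\ge1$ such that
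$$h_n=u/m_n+s_n^+f_++s_n^-f_-$$
satisfies $\langle\varphi_n,h_n\rangle=0$. Then $g_n$ is a weight of the density proportional to $h_n$. All these densities are carried by one compact interval. Under them, the event $\{Y\ge y_1\}$ has probability tending to zero, while its dual mass $1/\langle g_n,h_n\rangle$ stays away from zero. This contradicts Lemma 2(a).

Thus the $g_n$ are locally uniformly bounded. By Helly's theorem, a subsequence converges at continuity points to a finite, nondecreasing, right-continuous $g$ on $\mathbb R$ that extends $g_0$. Put $\varphi=a\Gamma+bg+c_0$. We claim:

$(\ast)$ *The function $g$ is a weight of every bounded, compactly supported density $f$ with $\langle\varphi,f\rangle=0$ and $\langle g,f\rangle>0$.*

Indeed, $\langle\varphi_n,f\rangle\to0$. Add to $f$ a vanishing nonnegative multiple of $f_+$ or $f_-$ to make this integral zero, and normalize. Lemma 2(b) then gives $(\ast)$.

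*Step 3: monotonicity.* Fix $d>0$ and $J\supset I_0$. We claim that some unit vector $(\xi,\zeta)$ satisfies
$$\xi\varphi(y)+\zeta\varphi(y+d)\ge0\quad\text{for almost every }y\in J.\tag{15}$$
Consider the convex set
$$\{(\langle\varphi,f\rangle,\langle\varphi(\cdot+d),f\rangle):f\in\mathcal D_J\}\subset\mathbb R^2.$$
If it misses the origin, separation gives (15). Otherwise, let $f$ be mapped to the origin. By $(\ast)$ and translation invariance, both $g$ and $g(\cdot+d)$ are weights of $f$. Lemma 6 gives $g(\cdot+d)=kg$ on $J$ for some $k>0$. Then $\varphi(\cdot+d)-k\varphi$ is constant on $J$. Its integral against $f$ is zero, so it vanishes, and (15) holds again.

The sets of unit vectors satisfying (15) are compact and decrease as $J$ grows. Hence one vector works on all of $\mathbb R$, and at every point by right continuity. Since $\varphi$ takes both signs, $\zeta\ne0$.

Choose $d_n\downarrow0$ along which $\zeta$ has a constant sign, and let $\tilde\varphi$ be $\varphi$ multiplied by that sign. Then there are real numbers $k_n$ with
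$$\tilde\varphi(y+d_n)\ge k_n\tilde\varphi(y)\quad\text{for all }y.$$
Evaluating at a point where $\tilde\varphi<0$ gives $\liminf k_n\ge1$. For large $n$, write $k_n=e^{\gamma_nd_n}$. For $s>0$, put $s_n=\lceil s/d_n\rceil d_n$, which tends to $s$ from the right. Iteration gives
$$\tilde\varphi(y+s_n)\ge e^{\gamma_ns_n}\tilde\varphi(y).\tag{16}$$

Taking $y$ with $\tilde\varphi(y)>0$ bounds $\gamma_n$ above. Taking $y$ and $s$ with $\tilde\varphi(y)<0$ and $\tilde\varphi(y+s)<0$ bounds it below. Let $c$ be a limit point of $\gamma_n$. Then (16) yields $\tilde\varphi(y+s)\ge e^{cs}\tilde\varphi(y)$ for all $y$ and all $s>0$. So $e^{-cy}\varphi(y)$ is monotone.

*Step 4: the formula for $\rho$.* For $J\supset I_0$, the set $H_J=\{f\in\mathcal D_J:\langle\varphi,f\rangle=0\}$ is nonempty and convex. By $(\ast)$ it lies in $L_g$, so Lemma 3(b) gives the derivative of $\rho$ along it.

Suppose first that $a=0$. Then $b\ne0$, and $\langle g,f\rangle=-c_0/b>0$ on $H_J$. Rescale $g$ so that this constant is one. Then $\varphi$ is a multiple of $g-1$, and integration gives $\rho(f)=\langle\Gamma,f\rangle+K$ on $H_J$. Put $\theta=\infty$ and $\ell=\Gamma+K$.

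Suppose now that $a\ne0$. Put $\theta=-b/a$ and $\ell=\Gamma+c_0/a$, so that $\varphi=a(\ell-\theta\ell')$. Directions $\phi$ along $H_J$ satisfy $\langle\Gamma,\phi\rangle=\theta\langle g,\phi\rangle$. Integration gives
$$\rho(f)=\theta\log\langle g,f\rangle+K\quad\text{on }H_J.$$

In both cases, every density as in $(\ast)$ is an $L^1$-limit of points of $H_J$, for each sufficiently large $J$. So $K$ does not depend on $J$, and the formulas hold for all such densities. In the second case, replacing $\ell$ by $\ell(\cdot+K)$ removes the constant.

The pair $(\ell,\theta)$ is admissible by Steps 1 and 3. For a regular $Y$ with threshold $x$, Lemma 4(a) gives $\mathbb E\ell'(Y-x)>0$. So the formulas apply to the density of $Y-x$, and translation invariance gives (7). ∎

## Appendix D. Proofs from Section 5

**Proof of Theorem 2.** (a) The cases $\theta=0$ and $\theta=\infty$ are classical [3, 9]. Otherwise define $\rho$ by (9). As a function of $x$, the maximand is locally Lipschitz, with derivative $\theta^{-2}e^{x/\theta}\mathbb E\varphi(Y-x)$ almost everywhere. So the maximum is attained in a compact set that depends only on a bound for $\|Y\|_\infty$.

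For regular $Y$, the maximizers are the thresholds, and the maximum is $e^{x/\theta}\mathbb E\ell'(Y-x)>0$. This gives (7). The maximand is monotone in $Y$, so comparison with regular losses shows that the maximum is positive for every bounded $Y$. Monotonicity, translation invariance, law invariance and the Lebesgue property now follow directly from (9).

For $\theta<0$, we have $\rho(Y)=\min_x\{x+\theta\log\mathbb E[\ell(Y-x)/\theta]\}$. The expression in braces is jointly convex in $(x,Y)$ on its convex domain, so $\rho$ is convex.

For $\theta>0$, let $\ell^*$ be the convex conjugate and write
$$\mathbb E\ell(Y-x)=\sup_W\{\mathbb E[W(Y-x)]-\mathbb E\ell^*(W)\}.$$
Here $W\ge0$ and $\ell^*(W)$ are bounded. Since $\ell$ is nonconstant, we may also require $\mathbb EW>0$. Maximizing over $x$ first gives
$$\rho(Y)=\sup_W\Big\{\frac{\mathbb E[WY]-\mathbb E\ell^*(W)}{\mathbb EW}+\theta\log\mathbb EW-\theta\Big\},$$
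which is a supremum of affine functions of $Y$.

(b) Let $\rho$ be non-entropic and represented by both $(\ell_1,\theta_1)$ and $(\ell_2,\theta_2)$. By Theorem 1 and Lemmas 5 and 8, some $f\in\mathcal D_I$ has a non-exponential weight $g$. By Lemma 4, its thresholds $x_1,x_2$ in the two representations are unique, and
$$H_i=\{\tilde f\in\mathcal D_I:\langle\varphi_i(\cdot-x_i),\tilde f\rangle=0\}\subset L_g.$$
Up to a nonzero factor and an additive constant, $\varphi_i(\cdot-x_i)$ equals $\Gamma-\theta_ig$ on $I$, or $g$ if $\theta_i=\infty$. Since $\theta_1\ne\theta_2$, the $H_i$ are sections by distinct hyperplanes through $f$.

Choose $f_n\in H_2\setminus H_1$ tending to $f$. In the first representation, $f_n$ has a threshold $x_1+d_n$ with $d_n\ne0$. Compactness and uniqueness of $x_1$ give $d_n\to0$. Put $G=\ell_1'(\cdot-x_1)$. By Lemma 4(b), $G(\cdot-d_n)$ is proportional to $G$ on $I$.

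So every difference quotient $(G-G(\cdot-d_n))/d_n$ is a multiple of $G$ on $I$. Passing to the limit in the sense of distributions gives $G'=kG$ on the interior of $I$. Hence $g$ is exponential, a contradiction. ∎

**Proof of Corollary 1.** The listed risk measures belong to $\mathcal C_\infty$ or $\mathcal C_0$. Conversely, let $\rho\in\mathcal C_\theta$ be coherent. If it is entropic, it is the mean. Otherwise, by Lemmas 4 and 8, $\ell'$ is non-exponential on every large interval $J$, and $\varphi$ takes both signs there.

On $H=\{f\in\mathcal D_J:\langle\varphi,f\rangle=0\}$, put $A=\langle\ell',f\rangle$. Positive homogeneity gives $\rho(Y)=\mathbb E[YZ]$, that is,
$$A\,\rho(f)=\langle y\ell',f\rangle\quad\text{on }H.$$
Note also that a function annihilated by all of $H$ is a multiple of $\varphi$ on $J$.

If $\theta\notin\{0,\infty\}$, then $\theta A\log A$ is affine on $H$, so $A$ is constant there. Then $\ell'-A$ is a multiple of $\ell-\theta\ell'$. This contradicts the linear independence of $1,\ell',\ell$.

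If $\theta=0$, then $y\ell'=p\ell$ on $\mathbb R$ for some $p$. So $\ell(y)=\ell(\pm1)|y|^p$ for $\pm y>0$, with $\ell(-1)<0<\ell(1)$. Continuity and convexity force $p=1$, which gives an expectile.

If $\theta=\infty$, then $y\ell'-\ell=p(\ell'-1)$ for some $p$. So $\ell(y)=p+b(y-p)_+-a(y-p)_-$ with $0\le a<1<b$. This gives $a\,\mathbb E+(1-a)\mathrm{AV@R}_\alpha$ with $1-\alpha=(1-a)/(b-a)$. ∎

**Proof of Corollary 2.** At a belief $\mu$ with threshold $x$, the insurer buys in state $t$ exactly when $x\ge d_t$. By (10), $x\ge d_s$ is equivalent to $\sum_t\mu(t)\Phi_t(d_s)\ge0$.

Given a signal rule, label each signal with a state $s$ whose $d_s$ is the largest deductible not exceeding the signal's threshold, if there is one. The joint probabilities $\pi_{st}$ of label and state are feasible, and their objective value equals the profit.

Conversely, let $\pi$ be feasible. In state $t$, send signal $s$ with joint probability $\pi_{st}$, and use one extra signal for the remaining mass. This rule earns at least the objective value of $\pi$. Finally, Theorem 1 replaces an optimal rule by a pairwise rule with the same profit. ∎

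## References

[1] J. Anunrojwong, K. Iyer, D. Lingenbrink. Persuading risk-conscious agents: a geometric approach. *Operations Research* 72, 2024.

[2] F. Bellini, V. Bignozzi. On elicitable risk measures. *Quantitative Finance* 15, 2015.

[3] A. Ben-Tal, M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance* 17, 2007.

[4] C. Blier-Wong, J.-G. Lauzier, Z. Van Oosten. An axiomatic foundation for optimized certainty equivalents. arXiv:2611.22119, 2026.

[5] Y. Chen. Bayesian persuasion with a risk-conscious receiver. arXiv:2605.12094, 2026.

[6] Y. Chi, K. S. Tan. Optimal reinsurance under VaR and CVaR risk measures: a simplified approach. *ASTIN Bulletin* 41, 2011.

[7] F. Delbaen, F. Bellini, V. Bignozzi, J. F. Ziegel. Risk measures with the CxLS property. *Finance and Stochastics* 20, 2016.

[8] P. Embrechts, T. Mao, Q. Wang, R. Wang. Bayes risk, elicitability, and the Expected Shortfall. *Mathematical Finance* 31, 2021.

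[9] H. Föllmer, A. Schied. *Stochastic Finance*, 4th edition. De Gruyter, 2016.

[10] E. Kamenica, M. Gentzkow. Bayesian persuasion. *American Economic Review* 101, 2011.

[11] A. Kolotilin, R. Corrao, A. Wolitzky. Persuasion and matching: optimal productive transport. arXiv:2311.02889, 2023.

[12] N. Lambert, D. Pennock, Y. Shoham. Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*, 2008.

[13] S. Liu. Bayesian risk preference persuasion. arXiv:2607.13810, 2026.

[14] M. Machina. "Expected utility" analysis without the independence axiom. *Econometrica* 50, 1982.

[15] X. Mu, L. Pomatto, P. Strack, O. Tamuz. Monotone additive statistics. *Econometrica* 92, 2024.

[16] G. Ch. Pflug, A. Pichler. Time-consistent decisions and temporal decomposition of coherent risk functionals. *Mathematics of Operations Research* 41, 2016.

[17] J. K.-H. Quah, B. Strulovici. Aggregating the single crossing property. *Econometrica* 80, 2012.

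[18] L. Rayo, I. Segal. Optimal information disclosure. *Journal of Political Economy* 118, 2010.

[19] I. Steinwart, C. Pasin, R. Williamson, S. Zhang. Elicitation and identification of properties. *Conference on Learning Theory*, 2014.

[20] A. Vinel, P. Krokhmal. Certainty equivalent measures of risk. *Annals of Operations Research* 249, 2017.

[21] S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance* 16, 2006.

[22] J. F. Ziegel. Coherence and elicitability. *Mathematical Finance* 26, 2016.
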